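# The Exact Expressive Efficiency of Mixed Tensor Decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen, Tamari and Shashua showed that interconnecting two dilated convolutional networks is more economical than summing their outputs. From bounds on matricization ranks, they derived an almost quadratic gap in width. We determine the true gap. Our central theorem is a sharp rank inequality for all ways of splitting a generic tree tensor into summands, each matricized along its own index set from a non-crossing family. It yields the exact rank exponent of the gap for every pair of trees and every choice of connections. For the original architecture, with $r$ channels and dilations reversed in groups of $k$ layers, the unconnected networks need between $r^{2^{k-1}}$ and $r^{2^{k-1}}+r$ channels. We then allow any number of unconnected networks on arbitrary trees, and determine their least total width up to a constant factor in the exponent. With one connection and eight channels, it can be $\exp(\Theta(N^{1/3}))$ for a receptive field of length $N$. Finally, we treat ReLU activations, a case left open in the original work. There the gap for exact realization is infinite.

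## 1 Introduction

A natural way to assess an architectural feature is to ask how much a network must grow to compensate for its removal. The feature is *expressively efficient* if adding it costs at most a constant factor in size, while removing it forces super-linear growth. Cohen, Tamari and Shashua (2018), hereafter CTS, studied connectivity from this viewpoint. They took two dilated convolutional networks $\mathcal N$ and $\bar{\mathcal N}$, the second obtained by reversing the dilations of the first in groups of $k$ layers. Letting the two exchange half of their channels after layer $k$ gives a mixed network $\mathcal M$.

The main theorem of CTS bounds the matricization ranks of a tree decomposition from above and below. They deduce that, with product non-linearities, almost every function of $\mathcal M$ with $r$ channels requires at least
$$(r/2)^{2/(1+2^{1-k})}$$
channels from the sum $\mathcal N+\bar{\mathcal N}$. The exponent is below two for every $k$.

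The rank of a *single* matricization has since been determined exactly. It is $r$ raised to the size of a minimum cut, as shown by Buczyńska (2018, Theorem 3.16) for tree tensor networks and by Snyman, Fox and Bryant (2021) for Markov models on trees. This allows comparing one tree with one other tree, the subject of the Hackbusch conjecture and its extensions (Buczyńska, Buczyński and Michałek, 2015; Garzón Mora and Haase, 2026).

Removing the connections from $\mathcal M$, however, leaves a *sum* of networks, and different summands have low rank along different index sets. In this paper we extend the rank theorem to sums and obtain matching upper and lower bounds on the value of connectivity.

## 2 Summary of Our Analysis and Contributions

Secs. 3–5 set up tensors, networks and mixed decompositions. Sec. 6 states the results, sketches their proofs and relates them to earlier work. Complete proofs are in the appendices. The contributions are as follows.

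- **A sharp rank theorem for sums** (theorem 1). If a generic tree tensor is split along non-crossing index sets, the ranks of the summands, each divided by its min-cut value, add up to at least one. For one index set this is the known exact formula. For three or more we need an arithmetic condition on $r$.
- **The exponent of every mixed decomposition** (theorem 2). A combinatorial formula gives the growth in rank needed to remove the connections, for any two trees and any mixture nodes.
- **The width gap for the CTS architecture** (theorem 3). The exponent $2/(1+2^{1-k})$ improves to $2^{k-1}$, and the new bound is exact up to an additive $r$.
- **An exponential gap against all ensembles** (theorem 4). The competitor may use any number of arbitrary trees. The logarithm of our lower bound is tight up to a constant factor.
- **An infinite gap for ReLU** (theorem 5). A mixed network with six channels computes a function that $\mathcal N+\bar{\mathcal N}$ cannot realize at any width.

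Theorems 3–5 also hold when the filters of $\mathcal M$ are shared across time.

## 3 Preliminaries

Let $[N]=\{1,\dots,N\}$. We identify a tensor $\mathcal A\in(\mathbb R^r)^{\otimes N}$ with the multilinear form in $x_1,\dots,x_N\in\mathbb R^r$ whose coefficients it holds. Its Frobenius norm is $\|\mathcal A\|$. Complex tensors appear in some proofs.

For $I\subset[N]$, the *matricization* $[\![\mathcal A]\!]_I$ has rows indexed by the modes in $I$ and columns by the other modes. Its rank is $\operatorname{rank}_I\mathcal A$. Two index sets $I,J$ are *non-crossing* if one of $I\cap J$, $I\cap J^c$, $I^c\cap J$, $I^c\cap J^c$ is empty. Nested sets and disjoint sets are examples.

CTS work with grid tensors, which tabulate a form on vectors spanning $\mathbb R^r$. A grid tensor is the image of $\mathcal A$ under an injective linear map in each mode, so our rank statements apply to it unchanged. "Almost all" refers to Lebesgue measure.

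## 4 Dilated Convolutional Networks

### 4.1 Tree Decompositions

A *mode tree* $T$ is a full binary tree with leaves $\{1\},\dots,\{N\}$. Each node is identified with the set of leaves below it. In a *tree decomposition of width $R$*, the channels of leaf $\{j\}$ are the $r$ coordinates of $x_j$. An interior node $\nu$ with children $\nu_0,\nu_1$ has channels
$$\phi^{\nu,\gamma}=g\Big(\sum_\alpha M^{\nu_0}(\gamma,\alpha)\,\phi^{\nu_0,\alpha},\ \sum_\alpha M^{\nu_1}(\gamma,\alpha)\,\phi^{\nu_1,\alpha}\Big),\qquad\gamma\in[R].$$
The matrices $M^\nu$ are the weights. The output is one root channel, $\mathcal A=\phi^{[N],y}$, and by symmetry the choice of $y$ is immaterial. In all lower bounds we also allow the competing networks a *readout*, meaning an arbitrary linear combination of root channels.

Except in theorem 5, we take $g(a,b)=ab$. Writing $P(\nu)$ for the parent of $\nu$, we then have
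$$\mathcal A_{d_1\dots d_N}=\sum_{(\gamma_\nu)}\ \prod_{\nu\neq[N]}M^\nu(\gamma_{P(\nu)},\gamma_\nu),\tag{1}$$
where the sum runs over channel assignments with $\gamma_{\{j\}}=d_j$ and $\gamma_{[N]}=y$.

The *$T$-rank* of a tensor is its largest rank along a node of $T$. A decomposition of width $R$ has $T$-rank at most $R$, since its output is linear in the $R$ combinations read from any node. Conversely, a tensor of $T$-rank $\rho$ has a decomposition of width $\rho^2$ with readout. Indeed, the column space at a node lies in the tensor product of the column spaces at its children (Hackbusch, 2012), so it suffices to hold all products of their basis elements.

**Definition 1.** Color the non-root nodes of $T$ black or white, so that leaf $\{j\}$ is black exactly when $j\in I$. The *cut number* $c_T(I)$ is the least possible number of edges joining a black node to a white node.

For width $r$ and all weights,
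$$\operatorname{rank}_I\mathcal A\le r^{c_T(I)}.\tag{2}$$
To see this, take an optimal coloring and fix $\gamma_\nu$ in eq. 1 at the lower end of each two-colored edge. Each of the resulting $r^{c_T(I)}$ terms factors into a black part and a white part.

### 4.2 Dilations and Mode Trees

Let $N=2^L$, and index the inputs by strings of bits $b_1,\dots,b_L$. A size-2 convolution with dilation $2^{l-1}$ merges nodes that differ in bit $l$. An ordering of the $L$ dilations therefore defines a perfect mode tree, and the network computes its tree decomposition. The nodes of height $l$ form layer $l$.

As in CTS, each node has its own weights by default. Weights are *stationary* if all nodes in a layer of a tree use the same pair of matrices. This is the case of ordinary convolutions.

## 5 Mixed Tensor Decompositions

Let $T,\bar T$ be mode trees and let $r$ be even. Choose a set of *mixture nodes*, each a non-root interior node of both trees. The *mixed decomposition* runs the two width-$r$ tree decompositions from the leaves upward, with channels $\phi$ and $\bar\phi$. After a mixture node is computed, the trees exchange its first $r/2$ channels. The output is $\mathcal A=\phi^{[N],y}+\bar\phi^{[N],y}$.

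If $\mu$ is a mixture node or the root, its *segment* in either tree consists of the interior nodes contained in $\mu$ and in no smaller mixture node. Let $s$ be the number of segments. A *hybrid tree* takes each segment from either $T$ or $\bar T$. We use two facts.

**(H1)** (CTS, sec. 6.) Let $H$ be a hybrid tree. Every output of its width-$r/2$ decomposition on inputs in $\mathbb R^{r/2}$ is obtained from some output of the mixed decomposition by padding the inputs with zeros.

**(H2)** Every output of the mixed decomposition is a sum of $2^s$ outputs of width-$r$ decompositions of hybrid trees. For this, split each linear combination read from a mixture node according to the tree that produced the channels, and expand by multilinearity.

**Definition 2.** Let $2\le k<L$, $n=2^k$ and $m=N/n$. Divide the layers into consecutive groups of $k$, the last group possibly shorter. In the *swap architecture*, layer $l$ of $T$ merges along bit $l$, and $\bar T$ reverses the order of bits in each group. The $m$ common nodes of height $k$ are called *blocks*. The mixture nodes are the blocks and, optionally, further hidden layers whose height is divisible by $k$. The networks of $T$, of $\bar T$ and of their mixture are denoted $\mathcal N$, $\bar{\mathcal N}$ and $\mathcal M$.

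When $k$ divides $L$, this is the architecture of CTS. Stationary weights above layer $k$ can produce
$$\mathcal A=\bigotimes_{\text{blocks }\mu}\big(\phi^{\mu,r}+\bar\phi^{\mu,1}\big),\tag{3}$$
with the channels named before the exchange. Let every channel in layer $k+1$ of $T$ read the sum of channels $1$ and $r$ from each child. Let higher layers read channel $r$, which is never exchanged. Set the weights of $\bar T$ above layer $k$ to zero.

## 6 Expressive Efficiency Analysis

By (H1), mixing costs at most a factor of two in width. We now measure the cost of removing the connections, beginning with the general rank theorem.

**Theorem 1.** *Let $T$ be a mode tree, and let $I_1,\dots,I_p$ be pairwise non-crossing, non-empty proper subsets of $[N]$. Suppose $r\ge2$ is a product of prime powers, each at least $p$. For almost all weights, the output $\mathcal A$ of the width-$r$ tree decomposition satisfies*
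$$\min_{\mathcal A=\mathcal B_1+\dots+\mathcal B_p}\ \sum_{i=1}^p\frac{\operatorname{rank}_{I_i}\mathcal B_i}{r^{c_T(I_i)}}=1.\tag{4}$$
*Moreover, $\mathcal A$ is not a limit of real or complex sums $\mathcal B_1+\dots+\mathcal B_p$ for which the displayed sum of ratios is below one.*

The condition on $r$ always holds for $p\le2$. If $r$ is a prime power, it allows up to $r$ index sets.

*Proof sketch (complete proof in app. A.1).* We construct a single weight setting for which every $[\![\mathcal A]\!]_{I_i}$ has exactly $r^{c_T(I_i)}$ non-zero singular values, all equal. Non-crossing sets give commuting projections that remove the summands one at a time. Removing $\mathcal B_i$ takes away at most a fraction $\operatorname{rank}_{I_i}\mathcal B_i/r^{c_T(I_i)}$ of $\|\mathcal A\|^2$. ∎

The case $p=1$ is the min-cut formula cited in sec. 1. The use of commuting projections for non-crossing partitions is known (cf. Christandl, Vrana and Zuiddam, 2023). Splittings along prescribed cuts have been studied for graph tensors, whose singular values are automatically equal (arXiv:2612.31998). Random stabilizer networks have equal singular values and min-cut ranks when the dimension is large (Hayden et al., 2016). What we add is a tensor that has these properties along all $p$ sets within the restricted parameterization of eq. 1, under a condition on $r$ that does not involve $N$.

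The non-crossing hypothesis cannot be dropped. Let $N=r=4$, and let the children of the root be $\{1,2\}$ and $\{3,4\}$. Up to changes of basis, a generic output is $\langle x_1,x_2\rangle\langle x_3,x_4\rangle$. Polarizing Euler's four-square identity $\|x\|^2\|y\|^2=\sum_{i=1}^4z_i(x,y)^2$ expresses it as
$$\tfrac12\sum_i z_i(x_1,x_3)z_i(x_2,x_4)+\tfrac12\sum_i z_i(x_1,x_4)z_i(x_2,x_3).$$
For the crossing sets $\{1,3\}$ and $\{1,4\}$, the minimum in eq. 4 is thus at most $4/16+4/16$. The link between sums of squares and such splittings goes back to Hrubeš, Wigderson and Yehudayoff (2011).

The index sets that matter for a mixed decomposition never cross, and this leads to a general formula.

**Theorem 2.** *Consider any mixed decomposition with $N\ge3$, $r\ge4$ and $s$ segments. Put*
$$\kappa=\max_{H\text{ hybrid}}\ \min\Big\{\max_{\nu\in T}c_H(\nu),\ \max_{\bar\nu\in\bar T}c_H(\bar\nu)\Big\}.$$
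*Let $\rho(\mathcal A)$ be the least $\rho$ for which $\mathcal A$ is the sum of a tensor of $T$-rank at most $\rho$ and a tensor of $\bar T$-rank at most $\rho$. For almost all weights,*
$$\tfrac12(r/2)^\kappa\le\rho(\mathcal A)\le2^sr^\kappa.$$

*Proof sketch (complete proof in app. A.2).* For the upper bound, assign each term of (H2) to the tree that represents it more cheaply. For the lower bound, the two maximizing nodes can be chosen not to cross, so theorem 1 applies. ∎

In general, rank determines width only up to squaring (sec. 4.1). For the swap architecture we can determine the width itself.

**Theorem 3.** *Consider the swap architecture, and let $D=r^{2^{k-1}}$.*

1. *Every output of $\mathcal M$ is realized by $\mathcal N+\bar{\mathcal N}$ with width $D+r$, without readout.*
2. *For some stationary weights of $\mathcal M$, every output $\mathcal B$ of $\mathcal N+\bar{\mathcal N}$ with width $R<D$ satisfies $\|\mathcal A-\mathcal B\|\ge\frac13(1-R/D)\|\mathcal A\|>0$.*
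3. *For almost all weights of $\mathcal M$, and for almost all stationary weights, $\mathcal N+\bar{\mathcal N}$ needs width at least $D$.*

*Proof sketch (complete proof in app. A.3).* Within a group of layers, either network can imitate the other by holding all monomials of half of the group's inputs. Conversely, one block can be made hard for $\mathcal N$ and another for $\bar{\mathcal N}$. The projections that remove the two summands then act on separate factors of eq. 3. ∎

For $k=4$ and $r=128$, the bound of CTS is about $1600$ channels. The true requirement lies between $2^{56}$ and $2^{56}+128$.

One might still hope to replace connectivity by better trees, or by more of them. An *ensemble* is a sum of any number of tree decompositions, each with its own mode tree, width and readout. Let $W(\mathcal A)$ be the least sum of widths of an ensemble realizing $\mathcal A$.

**Theorem 4.** *Consider the swap architecture with $r\ge8$. Put $q=\lfloor(r-1)/3\rfloor$ and $\beta=1/20000$. For almost all weights, and for almost all stationary weights,*
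$$\max\Big\{q,\ \min\big\{e^{\beta m/2},\,q^{\beta\sqrt n/6}\big\}\Big\}\le W(\mathcal A)\le\min\big\{4^mr,\ 4r^{2\sqrt{2n}}\big\}.$$
*In particular, with absolute implied constants,*
$$\log W(\mathcal A)=\Theta\Big(\min\big\{N/2^k+\log r,\ \ 2^{k/2}\log r\big\}\Big).$$

For fixed $r$, the choice $k=L/2$ gives $W=\exp(\Theta(N^{1/4}))$. The choice $k=\lfloor2L/3\rfloor$ gives $W=\exp(\Theta(N^{1/3}))$.

*Proof sketch (complete proof in app. A.4).* In each block we pick one of the two trees and a random family of disjoint paths in it. One end of each path indexes rows and the other indexes columns, which gives an invertible matrix. The orientations are correlated so that each tree detects about half of the Fourier spectrum of the block. As a result, a typical piece of any competing tree has a surplus of order $\sqrt n$ in rows or in columns, and loses rank accordingly. ∎

Losing rank through random imbalance is the method of Raz (2009). Chatterjee, Kush, Saraf and Shpilka (2024) proved exponential lower bounds for sums of ordered branching programs. Zhu, Ren and Liu (2026) strengthened them and covered sums of trees. Their hard tensors come from general set-multilinear programs or circuits, and for those richer models their bounds can exceed ours. Theorem 4 shows that two fixed trees, one connection and constant width already give an exponential separation, and it identifies the size of that separation.

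CTS left the case $g(a,b)=\max\{a+b,0\}$ open. For exact realization it has the following answer.

**Theorem 5.** *Consider the swap architecture with $g(a,b)=\max\{a+b,0\}$ and $r\ge6$. Assume the last group has at least two layers, as it does when $k$ divides $L$. For some stationary weights, the function computed by $\mathcal M$ is not realized by $\mathcal N+\bar{\mathcal N}$ at any finite width. This holds even if the latter have biases, readouts and non-stationary weights.*

*Proof sketch (complete proof in app. A.5).* Using the lower layers of $\bar{\mathcal N}$, the mixed network applies two nested ReLUs to inputs that $\mathcal N$ first combines in layer $k$. Each layer above $k$ adds one more ReLU to the chain. Finite differences strip off these upper layers and reduce the contribution of $\bar{\mathcal N}$ to a constant. What remains would express two nested ReLUs by a single layer. ∎

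The final obstruction is the known fact that $\max\{0,a,b\}$ needs two hidden layers (Mukherjee and Basu, 2017).

## 7 Conclusion

A single connection between dilated convolutional networks is worth far more than a quadratic factor. Against the sum of the two networks, the width exponent is exactly $2^{k-1}$. Against arbitrary ensembles, one of two simple strategies is optimal up to a constant in the exponent: list all hybrid trees, or use one tree that interleaves the two dilation orders.

Three questions remain. We do not know whether the condition on $r$ in theorem 1 is needed for $p\ge3$. The constant $\beta$ is small, so theorem 4 is an asymptotic statement. Theorem 5 concerns exact realization of one function, and gives no rate of approximation.

## Appendix A. Deferred Proofs

### A.1 Proof of Theorem 1

The choice $\mathcal B_1=\mathcal A$ and eq. 2 show that the minimum is at most one. The lower bound takes three stages, all over $\mathbb C$.

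**Stage 1: removing the summands.** Suppose each $[\![\mathcal A]\!]_{I_i}$ has exactly $D_i\geq 1$ non-zero singular values, all equal. Suppose also that $\operatorname{rank}_{I_i}\mathcal B_i\le R_i$. We claim that
$$\Big\|\mathcal A-\sum_i\mathcal B_i\Big\|^2\ge\Big(1-\sum_i\frac{R_i}{D_i}\Big)\|\mathcal A\|^2.\tag{5}$$

Replace each set containing $N$ by its complement. Any two sets are now nested or disjoint. Order them by non-decreasing size, and define orthogonal projections $P_i$ on the modes $I_i$ recursively. Put
$$Q_i=\prod_{j<i,\ I_j\subseteq I_i}(1-P_j),$$
and let $P_i$ project onto the column space of $Q_i[\![\mathcal B_i]\!]_{I_i}$. Its rank on these modes is at most $R_i$.

By induction the projections commute. For $j<i$, either they act on disjoint modes, or $P_jQ_i=0$ and hence $P_jP_i=P_iP_j=0$. Since $(1-P_i)Q_i\mathcal B_i=0$, the orthogonal projection $Q=\prod_i(1-P_i)$ annihilates every $\mathcal B_i$. Commutativity also gives $1-Q\preceq\sum_iP_i$. Therefore
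$$\Big\|\mathcal A-\sum_i\mathcal B_i\Big\|^2\ge\|Q\mathcal A\|^2\ge\|\mathcal A\|^2-\sum_i\|P_i\mathcal A\|^2.$$
As $\|P_i\mathcal A\|^2\le R_i\|\mathcal A\|^2/D_i$, eq. 5 follows.

**Stage 2: equal singular values.** We construct weights to which eq. 5 applies with $D_i=r^{c_T(I_i)}$. It is enough to treat a prime power $r\ge p$. Indeed, by eq. 1, taking Kronecker products of weight matrices takes Kronecker products of all matricizations.

We use the standard mutually unbiased bases (Wootters and Fields, 1989). Index the channels by the field $\mathbb F_r$, and fix a non-trivial additive character $\chi$. Define
$$(X_au)(\gamma)=u(\gamma+a),\qquad(Z_bu)(\gamma)=\chi(b\gamma)u(\gamma).$$
For $\ell\in\mathbb F_r$, let $E_\ell$ be the set of unit common eigenvectors of the commuting unitaries $\{Z_{\ell a}X_a\}_a$. Let $E_\infty$ be that of $\{Z_b\}_b$, which consists of the standard basis vectors up to phase. We call $\ell\in\mathbb F_r\cup\{\infty\}$ a *label*.

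For finite labels, the eigenvector equation gives two facts:

- Every entry of $u\in E_\ell$ has modulus $r^{-1/2}$.
- If $u\in E_\ell$ and $u'\in E_{\ell'}$, then $\sqrt r$ times their entrywise product lies in $E_{\ell+\ell'}$.

The Fourier matrix $F=(r^{-1/2}\chi(\gamma\delta))_{\gamma,\delta}$ satisfies $FZ_b=X_bF$ and $FX_a=Z_{-a}F$. It therefore maps $E_\ell$ to $E_{-1/\ell}$, exchanging the labels $0$ and $\infty$. For $t\in\mathbb F_r$, pick $w\in E_{-t}$ and set $U_t=F\operatorname{diag}(\sqrt r\,w)$. Set $U_\infty=\mathrm{Id}$. Each of these $r+1$ unitaries permutes the labels, and $U_t$ sends only the label $t$ to $\infty$.

For an index set $I$ and a non-root node $\nu$, let $B_\nu(v)$ be the matricization of $\sum_\gamma v_\gamma\phi^{\nu,\gamma}$ with row modes $\nu\cap I$. We consider the linear map $v\mapsto B_\nu(v)$ up to positive scaling, fixed unitaries on both sides, and the addition or removal of zero rows and columns. We maintain that it has one of three forms, with some *size* $d$:

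- *black:* $v\otimes\mathrm{Id}_d$;
- *white:* $v^\top\otimes\mathrm{Id}_d$;
- *diagonal with label $\ell$:* $\operatorname{diag}(u_1^\top v,\dots,u_d^\top v)$, with all $u_j\in E_\ell$.

These forms mirror the three states in the parsimony algorithm of Fitch (1971). A leaf is black or white, of size one.

Choose the weights from the leaves upward. At a node $\nu$, the sets $I_1,\dots,I_p$ give at most $p\le r$ labels. Pick a label $t$ different from all of them, and set $M^\nu=U_t$. The parent then sees $B'_\nu(v)=B_\nu(U_t^\top v)$. This map has the same form and size as $B_\nu$. In the diagonal case its vectors are $U_tu_j$, so its label is finite.

For a node with children $\nu_0,\nu_1$ of sizes $d_0,d_1$, we have, up to reordering rows and columns,
$$B_\nu(v)=\sum_\gamma v_\gamma\,B'_{\nu_0}(e_\gamma)\otimes B'_{\nu_1}(e_\gamma).$$
Up to transposition and the order of the children, there are four cases.

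1. *Black and black.* The vectors $e_\gamma\otimes e_\gamma$ are orthonormal, so $\nu$ is black of size $d_0d_1$.
2. *Black and white.* We obtain $\operatorname{diag}(v)\otimes\mathrm{Id}_{d_0d_1}$. This is diagonal with label $\infty$ and size $rd_0d_1$.
3. *Black and diagonal.* We obtain $\sum_\gamma v_\gamma e_\gamma\otimes\mathrm{Id}_{d_0}\otimes\operatorname{diag}_j(u_j(\gamma))$. All $u_j(\gamma)$ have the same modulus, and their phases can be absorbed into the rows. So $\nu$ is black of size $d_0d_1$.
4. *Diagonal and diagonal.* The diagonal entries are $\sum_\gamma v_\gamma u_j(\gamma)u'_{j'}(\gamma)$. So $\nu$ is diagonal of size $d_0d_1$, and its label is the sum of the two finite labels.

In each form, $B'_\nu(e_y)$ has $d$ equal non-zero singular values. The matrix $[\![\mathcal A]\!]_I$ is the Kronecker product of these matrices for the two children of the root. Hence it has $r^f$ equal non-zero singular values, where $f$ counts the occurrences of case 2.

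Eq. 2 gives $f\le c_T(I)$. For the converse, go down the tree and give each diagonal node the color of its parent, choosing arbitrarily for children of the root. Exactly one two-colored edge appears for each occurrence of case 2, and none elsewhere. Thus $f=c_T(I)$.

**Stage 3: almost all weights.** There are finitely many non-negative integer tuples $(R_i)$ with $\sum_iR_i/r^{c_T(I_i)}<1$. By eq. 5, the tensor of stage 2 has positive distance from all the corresponding sums. Claim 3 in app. B extends this to almost all real weights. ∎

### A.2 Proof of Theorem 2

By eq. 2 and the definition of $\kappa$, each term in (H2) has $T$-rank at most $r^\kappa$ or $\bar T$-rank at most $r^\kappa$. Adding up the terms of each kind gives the upper bound.

For the lower bound, take a maximizing hybrid $H$. We first find non-crossing nodes $\nu\in T$ and $\bar\nu\in\bar T$ with $c_H(\nu),c_H(\bar\nu)\ge\kappa$. Since $N\ge3$, some leaf has depth at least two in $H$, and its cut number is one. So $\kappa\ge1$, and if $\kappa=1$ this leaf serves as both nodes.

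If $\kappa\ge2$, take maximizing $\nu$ and $\bar\nu$. Nodes of $H$ have cut number at most one, so neither belongs to $H$. Thus $H$ follows $\bar T$ in the segment of $\nu$, and follows $T$ in the segment of $\bar\nu$. The tops $\mu,\bar\mu$ of these segments are therefore distinct.

If the tops are disjoint, so are $\nu$ and $\bar\nu$. Otherwise, assume by symmetry that $\bar\mu\subsetneq\mu$. Both $\nu$ and $\bar\mu$ are nodes of $T$, and $\nu\not\subseteq\bar\mu$. So $\nu$ contains $\bar\mu$ or is disjoint from it. In either case it does not cross $\bar\nu\subseteq\bar\mu$.

Let $X$ be the set of sums $\mathcal B+\bar{\mathcal B}$ with $\operatorname{rank}_\nu\mathcal B+\operatorname{rank}_{\bar\nu}\bar{\mathcal B}<(r/2)^\kappa$. Theorem 1 with $p=2$ gives a width-$r/2$ output of $H$ that is not a limit of such sums. Restricting the inputs to $\mathbb R^{r/2}$ is continuous and does not increase ranks. By (H1), some output of the mixed decomposition therefore lies outside the closure of $X$. By claim 3, almost all outputs do. For these, $2\rho(\mathcal A)\ge(r/2)^\kappa$. ∎

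### A.3 Proof of Theorem 3

**Part 1.** We show that $\mathcal N$ computes $\phi^{[N],y}$ with width $D+r$, where $D=r^{n/2}$. By symmetry, $\bar{\mathcal N}$ computes $\bar\phi^{[N],y}$. We maintain that at each non-root node $\mu$ on top of a group, the channels of $\mathcal N$ span all $\phi^{\mu,\gamma}$ and $\bar\phi^{\mu,\gamma}$.

The group below $\mu$ starts from $n$ common nodes, each of which supplies $r$ functions to $T$ and $r$ functions to $\bar T$. We use $r$ channels to copy the computation of $T$. In addition, at a node $j\le k-1$ layers into the group, we hold all $r^{2^j}\le D$ products of functions supplied to $\bar T$, with one factor for each of its starting nodes.

Let $\pi_1,\dots,\pi_{n/2}\subset\mu$ be the nodes of $\bar T$ in the first layer of the group. Each joins a starting node in one $T$-child of $\mu$ to a starting node in the other. Hence each of the $D$ functions $\prod_i\bar\phi^{\pi_i,\gamma_i}$ is a product of two factors, one in the span of each child's channels. We hold these $D$ functions at $\mu$. They span all $\bar\phi^{\mu,\gamma}$, as required. In the last group only the computation of $T$ needs to be copied.

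**Part 2.** On a block, let $\mathcal E=\prod\langle x_u,x_v\rangle$, the product running over pairs of sibling leaves of $T$. Define $\bar{\mathcal E}$ likewise for $\bar T$. Stationary weights compute these tensors: layer 1 multiplies equal coordinates, layer 2 multiplies the sums of its children's channels, and later layers take products. Eq. 3 then gives $\mathcal A=\mathcal G^{\otimes m}$ with $\mathcal G=\mathcal E+\bar{\mathcal E}$.

Let $\nu\in T$ be the half of the first block on which $b_k=0$. Siblings in $\bar T$ differ in bit $k$, while siblings in $T$ lie in the same half. Identifying the halves by flipping bit $k$, we get
$$[\![\mathcal G]\!]_\nu=\mathrm{Id}_D+ww^\top,\qquad\|w\|^2=\sqrt D.$$
All $D$ singular values are at least one, and $\|\mathcal G\|^2=2D+2\sqrt D\le3D$. The same holds for the half $\bar\nu\in\bar T$ of the second block on which $b_1=0$.

Let $\mathcal B=\mathcal B_1+\mathcal B_2$, with $\operatorname{rank}_\nu\mathcal B_1\le R$ and $\operatorname{rank}_{\bar\nu}\mathcal B_2\le R$. Let $P_1,P_2$ project orthogonally onto the two column spaces. They act on different blocks, and $(1-P_1)(1-P_2)\mathcal B=0$. Also $\|(1-P_i)\mathcal G\|^2\ge D-R$. Therefore
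$$\frac{\|\mathcal A-\mathcal B\|}{\|\mathcal A\|}\ge\frac{\|(1-P_1)\mathcal G\|\,\|(1-P_2)\mathcal G\|}{\|\mathcal G\|^2}\ge\frac{D-R}{3D}.$$

**Part 3.** The last argument also holds for complex $\mathcal B_1,\mathcal B_2$. Take $R=D-1$ and apply claim 3, once to all weights and once to stationary weights. ∎

### A.4 Proof of Theorem 4

**Stage 1: upper bounds.** The number of segments satisfies $s\le1+m(1+1/n+1/n^2+\cdots)\le2m$. So (H2) gives $W\le4^mr$.

Now let $S$ be the tree that, within each group, merges alternately along the lowest and the highest remaining bit. Suppose a node $\nu$ of $S$ has merged the $i$ lowest and $j$ highest bits of its group, where $i,j\le\lceil k/2\rceil$. Then $\nu$ is a union of $2^j$ nodes of $T$, and also a union of $2^i$ nodes of $\bar T$.

Let $\mu\supseteq\nu$ be the common node on top of the group. Along $\nu$, the columns of all $\phi^{\mu,\gamma}$ lie in the span of the $r^{2^j}$ products of channels of those nodes of $T$. Similarly, the columns of all $\bar\phi^{\mu,\gamma}$ lie in a space of dimension at most $r^{2^i}$. The output is linear in the channels of $\mu$. Its $S$-rank is thus at most $2r^{\sqrt{2n}}$, and sec. 4.1 gives $W\le4r^{2\sqrt{2n}}$.

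**Stage 2: invertible submatrices.** A *test* on a block $\mu$ is a function $\sigma:\mu\to\{-1,0,1\}$ obtained as follows. In one of $T,\bar T$, choose vertex-disjoint leaf-to-leaf paths strictly below $\mu$. Give the two ends of each path opposite signs, and give all other leaves the value zero. A test on $[N]$ consists of a test on every block.

Name the first $q+1$ input coordinates $0,1,\dots,q$. Given a test with $t$ paths, define a $q^t\times q^t$ matrix $\mathcal A_\sigma$. Modes of sign $+1$ index its rows and modes of sign $-1$ index its columns, both ranging over $[q]$. The other modes are fixed to the symbol $0$.

We show that almost always every $\mathcal A_\sigma$ is invertible. Define a partial operation on symbols by $a\circ0=0\circ a=a$ and $a\circ a=0$. It is defined on $3q+1\le r$ ordered pairs. Given symbols at the leaves, evaluate this operation up the tree.

Below a block, allot each interior node one channel per defined pair $(a,b)$. The channel indicates that the children evaluate to $a$ and $b$. The indicator that a node evaluates to a given symbol is a sum of its channels, so stationary weights compute all these channels. At the block itself, let every channel use the pair $(0,0)$.

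Call the resulting block tensors $\mathcal C$ for $T$ and $\bar{\mathcal C}$ for $\bar T$. For a test from $T$, an entry of $\mathcal C_\sigma$ is one if the ends of every path carry equal symbols, and zero otherwise. So $\mathcal C_\sigma$ is a permutation matrix. The same holds for $\bar{\mathcal C}_\sigma$ and tests from $\bar T$.

For every test, $\det(\mathcal C+\lambda\bar{\mathcal C})_\sigma$ is therefore a non-zero polynomial in $\lambda$. Choose $\lambda$ at which none of these polynomials vanishes. Eq. 3 gives stationary weights with $\mathcal A=(\mathcal C+\lambda\bar{\mathcal C})^{\otimes m}$, and then all $\det\mathcal A_\sigma$ are non-zero. These determinants are polynomials in the weights, so they are non-zero for almost all weights and for almost all stationary weights. Fix any such $\mathcal A$.

A non-empty test shows that $\mathcal A$ has rank at least $q$ along some single mode. Hence $W\ge q$.

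**Stage 3: a random test on one block.** Put $\theta=(2n)^{-1/2}$. For a function $\xi$ on a block, let $V(\xi)$ be the sum of its squared deviations from its mean.

**Claim 1.** *There is a distribution on the tests of a block such that, for every $\xi$ with values in $[-\theta,\theta]$,*
$$0\le\mathbb E\,e^{\mathrm i\langle\sigma,\xi\rangle}\le e^{-V(\xi)/1152}.$$

*Proof.* Identify the block with $\{0,1\}^k$. Choose $T$ or $\bar T$ with equal probability. We describe the construction for $T$. The one for $\bar T$ is its image under reversal of the bits.

*Paths.* Call a node *low* if its height $a$ satisfies $1\le a\le(k+1)/2$. The block itself is not low. Let every interior node point to an independent uniformly random child. The path of a low node $\nu$ passes through $\nu$ and both its children, and follows the pointers down to leaves $u_\nu$ and $v_\nu$. Here $u_\nu$ lies in the child with $b_a=0$.

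Mark each low node independently with probability $1/4$. Call it *active* if it is marked and does not lie on the path of a marked proper ancestor. The paths of active nodes are vertex-disjoint. A node lies on the path of a low ancestor $j$ levels above it with probability $2^{1-j}$. The probability $p_a$ that a low node of height $a$ is active thus satisfies
$$p_a\ge\tfrac14\Big(1-\tfrac14\sum_{j\ge1}2^{1-j}\Big)=\tfrac18.$$

*Signs.* Partition the low nodes of height $a$ into *classes* according to bits $a+1,\dots,k+1-a$. Each class has $2^{a-1}$ nodes. Give each class $C$ an independent uniform sign $\varepsilon_C$. For active $\nu\in C$, set $\sigma(u_\nu)=\varepsilon_C$ and $\sigma(v_\nu)=-\varepsilon_C$. Put
$$X_C=\sum_{\nu\in C\text{ active}}\big(\xi(u_\nu)-\xi(v_\nu)\big),\qquad Y=\sum_CX_C^2.$$
Then $|X_C|\le2^a\theta\le1$. Averaging $e^{\mathrm i\langle\sigma,\xi\rangle}$ over the signs gives $\prod_C\cos X_C$, which lies in $[0,e^{-Y/2}]$.

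*Second moment.* Let $\Delta_\nu$ be the mean of $\xi$ on the child containing $u_\nu$, minus its mean on the other child. Condition on the marks and on the pointers at heights at least $a$. This determines which nodes of height $a$ are active, while their endpoints remain independent and uniform in the respective children. By Cauchy–Schwarz,
$$\mathbb EX_C^2\le2^{a-1}\sum_{\nu\in C}\Delta_\nu^2+2\theta^2|C|.$$
The numbers $2^{a/2-1}\Delta_\nu$ are coefficients of $\xi$ in the orthonormal Haar system, and there are fewer than $n$ low nodes. Hence $\mathbb EY\le2\|\xi\|^2+2\theta^2n\le2$.

*First moment.* We have $\mathbb EX_C=p_a\langle h_C,\xi\rangle$, where $h_C$ equals $2^{1-a}(-1)^{b_a}$ on the union of $C$ and vanishes elsewhere. These functions are orthogonal, and $\|h_C\|^2=2$.

Those of height $a$ span the Walsh characters $(-1)^{\sum_{j\in J}b_j}$ with $\min J=a$ and $\max J\le k+1-a$. Together they span the characters with $J\ne\emptyset$ and $\min J+\max J\le k+1$. For $\bar T$ the last inequality is reversed. Every non-constant character is thus covered by at least one tree. By Parseval's identity, one of the two trees satisfies
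$$\sum_C(\mathbb EX_C)^2\ge\frac1{64}\cdot2\cdot\frac{V(\xi)}2=\frac{V(\xi)}{64}.$$

For that tree, Jensen's inequality and Cauchy–Schwarz give
$$\frac{V(\xi)}{64}\le(\mathbb E\sqrt Y)^2\le\mathbb E\min\{Y,1\}\cdot\mathbb E\max\{Y,1\}\le3\,\mathbb E\min\{Y,1\}.$$
This tree is chosen with probability $1/2$, and $e^{-Y/2}\le1-\min\{Y,1\}/3$. The expectation in the claim is therefore at most $1-V(\xi)/1152$. ∎

**Stage 4: imbalance of an arbitrary partition.** Draw the tests of the $m$ blocks independently from the distribution of claim 1.

**Claim 2.** *Fix a partition of $[N]$ into pieces of size at most $n/2$. For a piece $P$ put $\sigma(P)=\sum_{u\in P}\sigma(u)$, and let $\Phi=\sum_P|\sigma(P)|$. Then $\Pr[\Phi\le\beta m/\theta]\le e^{-\beta m/2}$.*

*Proof.* Let $\xi$ be a random function that is constant on each piece. Its values on the pieces are independent, and equal $0,\theta,-\theta$ with probabilities $\frac34,\frac18,\frac18$. Put $F=\sum_\mu V(\xi|_\mu)$, summing over blocks.

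We have $(3+\cos x)/4\ge e^{-|x|/2}$, because the logarithmic derivative of the left side is at most $1/2$ in modulus. Together with claim 1 and independence of the blocks, this gives
$$\mathbb E_\sigma e^{-\theta\Phi/2}\le\mathbb E_\sigma\prod_P\frac{3+\cos(\theta\sigma(P))}4=\mathbb E_\xi\mathbb E_\sigma e^{\mathrm i\langle\sigma,\xi\rangle}\le\mathbb E_\xi e^{-F/1152}.$$

Write $V(\xi|_\mu)=\frac1{2n}\sum_{u,v\in\mu}(\xi(u)-\xi(v))^2$. At least half of the ordered pairs $(u,v)$ lie in different pieces, and each such pair contributes $\theta^2/2$ to the sum in expectation. So $\mathbb EF\ge mn\theta^2/8=m/16$.

Changing the value on a piece $P$ changes $F$ by at most $d_P=4\theta^2|P|=2|P|/n$, and $\sum_Pd_P^2\le2m$. The bounded differences inequality (McDiarmid, 1989) states that $\mathbb Ee^{-\lambda F}\le\exp(-\lambda\mathbb EF+\lambda^2\sum_Pd_P^2/8)$. With $\lambda=1/1152$ we get
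$$\mathbb E_\sigma e^{-\theta\Phi/2}\le\exp(-\lambda m/16+\lambda^2m/4)\le e^{-\beta m}.$$
Markov's inequality completes the proof. ∎

**Stage 5: the lower bound.** Let $\mathcal A=\sum_i\mathcal B_i$ be an ensemble with widths $R_i$ summing to $W$. In the tree of $\mathcal B_i$, repeatedly select a minimal node with more than $n/4$ remaining leaves, and remove those leaves as a piece. Any leaves left at the end form one more piece. The selected nodes are interior, there are at most $4m$ of them, and every piece has size at most $n/2$. Let $\Phi_i$ be the quantity of claim 2 for this partition.

Fixing the channels of the selected nodes in eq. 1 writes $\mathcal B_i$ as a sum of at most $R_i^{4m}$ products of tensors on the pieces. Consider a test with $t$ paths. A piece with $t_+$ row modes and $t_-$ column modes contributes rank at most $q^{\min\{t_+,t_-\}}$. The values $t_++t_-$ add up to $2t$, so
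$$\operatorname{rank}(\mathcal B_i)_\sigma\le R_i^{4m}q^{t-\Phi_i/2}.$$

Suppose $W<e^{\beta m/2}$. There are at most $W$ summands, so claim 2 and a union bound give a test with $\Phi_i>\beta m/\theta$ for all $i$. Since $\mathcal A_\sigma$ is invertible,
$$q^t\le W^{4m}q^{t-\beta m/(2\theta)}.$$
Thus $W\ge q^{\beta\sqrt{2n}/8}\ge q^{\beta\sqrt n/6}$. The asymptotic form of the theorem follows because $q\ge r^{1/3}$ for even $r\ge8$. ∎

### A.5 Proof of Theorem 5

Write $a^+=\max\{a,0\}$. Let $j$ be the first layer of the last group, so $k<j<L$. The root of $\bar T$ splits along bit $j$.

**Stage 1: the function.** Call the first four input coordinates $P,Q,Y,Z$. Let subscripts $0,1$ denote the two children, according to the bit being merged. We use the following stationary filters, with $(\cdot)^+$ applied to every coordinate:

| Layers | Tree | Channels |
|---|---|---|
| $1$ | $\bar T$ | $(A,B,C,Y,Z)=(P_0-P_1,\ Q_0,\ Q_1,\ Y_0+Y_1,\ Z_0)^+$ |
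| $2$ | $\bar T$ | $(U,Y,Z)=(A_0+B_0-C_0,\ Y_0+Y_1,\ Z_0)^+$ |
| $3,\dots,k$ | $\bar T$ | $(U,Y,Z)=(U_0,\ Y_0+Y_1,\ Z_0)^+$ |
| $k+1,\dots,L$ | $T$ | $(U,Y,Z)=(U_0+Z_0-Y_1,\ Y_0+Y_1,\ Z_0)^+$ |

Layer $k$ stores its three values in exchanged channels. Higher layers use channels that are never exchanged. All other weights are zero, and the output is $U$ at the root of $T$.

Name a leaf by the set of its bits that equal one. Restrict the inputs as follows, setting everything else to zero:

- leaf $\emptyset$ holds $(w_1,w_2,0,z)$;
- leaf $\{k\}$ holds $(w'_1,w'_2,0,0)$;
- leaf $\{l\}$ holds $(0,0,y_l,0)$, for $k<l\le L$;
- leaf $\{j,j+1\}$ holds $(0,0,y',0)$.

Put $u_i=w_i-w_i'$. Put $t_l=z-y_l$ for $l\ne j+1$, and $t_{j+1}=z-y_{j+1}-y'$. When all input variables are positive, the output is $F_L(u,t)$, where
$$F_k=(u_1^++u_2)^+,\qquad F_l=(F_{l-1}+t_l)^+.$$
Assume for contradiction that $\mathcal N+\bar{\mathcal N}$ realizes this function.

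**Stage 2: localization.** Let $\Lambda$ be the subspace on which $u=0$ and $t=0$. It meets the open positive orthant. The finitely many channels of $\mathcal N$ and $\bar{\mathcal N}$ are continuous and piecewise affine. We can therefore choose a positive point $x^*\in\Lambda$ near which all their restrictions to $\Lambda$ are affine.

Replace each channel $h$ by its directional derivative
$$h'(v)=\lim_{\varepsilon\downarrow0}\frac{h(x^*+\varepsilon v)-h(x^*)}\varepsilon.$$
The derivative of $h^+$ is one of $0$, $(h')^+$ and $h'=(h')^+-(-h')^+$.

Call a node *free* if $\Lambda$ projects onto the whole space of variables held by its leaves. A channel of a free node depends only on those variables and is affine on $\Lambda$ near $x^*$. Its derivative is therefore linear. The following nodes are free:

- in $T$, both children of the block containing leaf $\emptyset$, with variables $(w_1,w_2,z)$ and $(w_1',w_2')$;
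- in $T$, for each $l>k$, the node of height $l-1$ containing leaf $\{l\}$, with variable $y_l$, and also $y'$ if $l=j+1$;
- in $\bar T$, the child of the root on which $b_j=1$, with variables $(y_j,y')$.

From now on, consider only directions that move $w_i$ by $u_i$, move $y_l$ by $-t_l$ for $l\ne j+1$, and move $y'$ by $-t_{j+1}$. Define
$$\mathcal K_k=\operatorname{span}\{\ell(u)^+:\ell\text{ linear}\},\qquad\mathcal K_l=\operatorname{span}\{(G+at_l)^+:G\in\mathcal K_{l-1},\ a\in\mathbb R\}.$$

Induction along the ancestors of leaf $\emptyset$ shows that the output of $\mathcal N$ has derivative $f\in\mathcal K_L$. The derivative $\bar f$ of the output of $\bar{\mathcal N}$ is a linear combination of terms
$$(G+at_j+bt_{j+1})^+.\tag{6}$$
Here $G$ is continuous, has finitely many linear pieces, and does not depend on $t_j$ or $t_{j+1}$. Since $F_L$ is positively homogeneous, $F_L=f+\bar f$.

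**Stage 3: finite differences.** Restrict $u$ to the unit disc. For large $\tau$, define
$$\delta_lh=h|_{t_l=\tau^l}-h|_{t_l=-\tau^l},\qquad\delta=\delta_{k+1}\cdots\delta_L.$$
Only finitely many functions are involved, so one sufficiently large $\tau$ serves throughout.

At the points used, a function $G\in\mathcal K_{l-1}$ is $O(\tau^{l-1})$. Hence
$$\delta_l(G+at_l)^+=\operatorname{sign}(a)\,G+a\tau^l.$$
Applying this for $l=L,\dots,k+1$ gives $\delta F_L=F_k+\text{const}$ and $\delta f=G_0+\text{const}$, for some $G_0\in\mathcal K_k$.

Now apply $\delta_j\delta_{j+1}$ to a term of the form in eq. 6. If $b=0$, the result is zero. Otherwise, consider a linear piece that gives the value of $G$ at the point in question.

- If the piece involves some $t_l$ with $l>j+1$, then $|G|=\Omega(\tau^{j+2})$. The argument of the ReLU has one sign for all four values of $(t_j,t_{j+1})$, and the result is zero.
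- If it does not, then $G=O(\tau^{j-1})$, and the result is $2\operatorname{sign}(b)\,a\tau^j$.

Thus $\delta\bar f$ takes finitely many values on the disc. It is continuous, so it is constant.

It follows that $F_k-G_0$ is constant on the disc, and by homogeneity $F_k=G_0$. For every $G\in\mathcal K_k$, the function $G(u)-G(-u)$ is linear. But $F_k(u)-F_k(-u)$ takes the values $1$, $1$ and $-1$ at $(1,0)$, $(0,1)$ and $(1,-1)$, so it is not linear. This is a contradiction. ∎

## Appendix B. From One Weight Setting to Almost All

**Claim 3.** *Let $X$ be a finite union of sets of complex tensors of the form $\{\sum_i\mathcal B_i:\operatorname{rank}_{I_i}\mathcal B_i\le R_i\}$. Let $\mathcal A(w)$ depend polynomially on a weight vector $w$. If $\mathcal A(w_0)$ lies outside the Euclidean closure of $X$ for some complex $w_0$, then $\mathcal A(w)$ does so for almost all real $w$.*

*Proof.* Each set in the union is the image of a polynomial map, so $X$ is constructible by Chevalley's theorem. Over $\mathbb C$, the Euclidean and Zariski closures of a constructible set coincide. Hence some polynomial $\psi$ vanishes on the closure of $X$ but not at $\mathcal A(w_0)$. The polynomial $\psi(\mathcal A(w))$ is then non-zero, and its real zeros have Lebesgue measure zero. ∎
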